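# A Nested-Bracket Proof of Sethuraman's Theorem on Large Deviations of Families of Sample Means

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

Sethuraman [14] studied the largest deviation of the sample means of an equicontinuous family of functions whose envelope has all exponential moments. His theorem says that its exponential rate is that of the worst single function. We prove this by a nested-interval argument that produces the worst function directly. The only large deviation result used is the Cramér–Chernoff theorem on the real line. The same argument gives his theorems on sample distribution functions and on classes of sets.

The statements in [14] need two amendments, and we show by example that neither can be avoided. The worst function must be allowed to be a limit of members of the family. Also, "non-atomic" must be read coordinate by coordinate for vector-valued functions.

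## 2. Introduction and Summary

Let $X_1,X_2,\dots$ be independent with common law $\mu$ on a space $\mathcal X$, and fix $\epsilon>0$. Write
$$E(f)=\int f\,d\mu,\qquad D_n(f)=\frac1n\sum_{i=1}^n f(X_i)-E(f),$$
$$\rho_1(f,\epsilon)=\inf_{t\ge0}E\big(e^{t(f-E(f)-\epsilon)}\big).$$
If $E(e^{tf})<\infty$ for all real $t$, the Cramér–Chernoff theorem [6] states that
$$P\{D_n(f)\ge\epsilon\}^{1/n}\longrightarrow\rho_1(f,\epsilon).\tag{1}$$
No value of $\epsilon$ is excepted; see [5] for a short proof. We use $n$-th roots throughout, in place of the equivalent $\frac1n\log$.

The problem is to extend (1) to a non-empty class $\mathcal F$. Put
$$\rho(f,\epsilon)=\max\{\rho_1(f,\epsilon),\rho_1(-f,\epsilon)\},\qquad \rho(\mathcal F,\epsilon)=\sup_{f\in\mathcal F}\rho(f,\epsilon).$$
Let $\overline{\mathcal F}$ consist of the measurable functions that are $\mu$-almost everywhere limits of sequences from $\mathcal F$. When $f$ is the indicator of a set of measure $p$, write $\rho^*(p,\epsilon)$ for $\rho(f,\epsilon)$. Finally, let $\rho^*(\epsilon)=\sup_{0\le p\le1}\rho^*(p,\epsilon)$.

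The theorems are numbered as in [14]. Theorem 2 is the main one.

**Theorem 1.** *Let $F$ be any distribution function on $R^k$, and $F_n$ the sample distribution function. Let $V$ be the closure of the range of $F$. Then*
$$P\Big\{\sup_x|F_n(x)-F(x)|\ge\epsilon\Big\}^{1/n}\longrightarrow\max_{p\in V}\rho^*(p,\epsilon)<1.$$

**Theorem 2.** *Let $\mathcal X$ be a separable metric space, and let $\mathcal F$ be a class of real functions that is equicontinuous at each point. Suppose that $|f|\le g$ for all $f\in\mathcal F$, where $g$ is finite and measurable and $E(e^{tg})<\infty$ for all $t$. Then*
$$P\Big\{\sup_{f\in\mathcal F}|D_n(f)|\ge\epsilon\Big\}^{1/n}\longrightarrow\rho(\overline{\mathcal F},\epsilon)<1.\tag{2}$$

**Theorem 3.** *Let $\mathcal X$ be a separable metric space. Let $\mathcal F$ be a class of continuous maps $f=(f_1,\dots,f_k)$ into $R^k$, compact for uniform convergence on compacta (u.c.c.). Suppose that each coordinate of each $f\in\mathcal F$ has a non-atomic law. With $A(f,a)=\{f_1\le a_1,\dots,f_k\le a_k\}$,*
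$$P\Big\{\sup_{f\in\mathcal F,\ a\in R^k}|D_n(1_{A(f,a)})|\ge\epsilon\Big\}^{1/n}\longrightarrow\rho^*(\epsilon)<1.$$
*The same holds with $>\epsilon$ in place of $\ge\epsilon$. The limit is positive if and only if $\epsilon<1$.*

In [14] the constants of Theorems 1 and 2 appear without the closures. The limits above hold for every $\epsilon$, so they give the printed statements whenever those are true. In particular the closures can be dropped:

- in Theorem 1, if $F$ is continuous or $\epsilon\le\frac12$;
- in Theorem 2, if $\mathcal F$ is u.c.c. closed;
- in both theorems, for all but countably many $\epsilon$.

Section 3 contains the nested-bracket argument and two lemmas for constructing brackets. Section 4 proves the theorems, and then verifies the list above and gives the counterexamples. Section 5 recovers the applications in [14].

The proof in [14] passes to a finite subfamily at the cost of lowering $\epsilon$ to $\epsilon-\delta$. It must then show that the rate is left continuous in $\epsilon$, which requires a further compactness argument and control of the minimizing $t$. It also uses almost sure weak convergence of the sample measures, tightness and truncation. Later general approaches use a large deviation theorem for empirical measures [9, 10], for vector-valued means [2], or for empirical processes [17], after which a variational problem identifies the constant. Our proof of Theorem 2 needs none of these steps. It keeps $\epsilon$ fixed, and it takes a single limit under the integral sign before $t$ is chosen. For distribution functions on the line there are also short arguments that use the order of the line; see [1] and [13].

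## 3. Preliminaries

If a supremum is not measurable, $P$ means outer probability. Our lower bounds come from measurable events, so inner probability gives the same limits. We use Markov's inequality in the form
$$P\Big\{\sum_{i=1}^n h(X_i)\ge0\Big\}^{1/n}\le E(e^{th}),\qquad t\ge0.\tag{3}$$

For integrable functions $l\le u$, the *bracket* $[l,u]$ is the set of functions $f$ with $l\le f\le u$ everywhere. Its *width* is $E(u-l)$. A non-empty intersection of finitely many brackets is a bracket. A class has *property* (B) if, for every $\delta>0$, it is covered by finitely many brackets of width at most $\delta$. Sets are identified with their indicators.

**Lemma 1.** *Let $\mathcal F$ be a class of measurable functions with property* (B). *Suppose that $|f|\le g$ for all $f\in\mathcal F$, where $E(e^{tg})<\infty$ for all $t$. Then* (2) *holds, and the supremum defining $\rho(\overline{\mathcal F},\epsilon)$ is attained.*

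**Proof.** Replacing $\mathcal F$ by $\mathcal F\cup(-\mathcal F)$, we may drop the absolute value and use $\rho_1$ in place of $\rho$. For $\mathcal G\subset\mathcal F$ put
$$\alpha_n(\mathcal G)=P\Big\{\sup_{f\in\mathcal G}D_n(f)\ge\epsilon\Big\}^{1/n},\qquad \alpha(\mathcal G)=\limsup_n\alpha_n(\mathcal G).$$
By the union bound, if a class is a finite union of pieces, one of the pieces has the same $\alpha$ as the whole class.

Start with $\mathcal F_0=\mathcal F$. At step $m$, cover $\mathcal F_{m-1}$ by finitely many brackets of width at most $1/m$. Keep one whose intersection $\mathcal F_m$ with $\mathcal F_{m-1}$ is non-empty and has the same $\alpha$. Let $[l_m,u_m]$ be the intersection of $[-g,g]$ with the first $m$ brackets kept.

Then $l_m$ increases, $u_m$ decreases, and $E(u_m-l_m)\le1/m$. So both sequences converge almost everywhere to one function $f^*$. Each $[l_m,u_m]$ contains a member of $\mathcal F$, and hence $f^*\in\overline{\mathcal F}$.

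For $f\in\mathcal F_m$ we have $D_n(f)\le\frac1n\sum_i u_m(X_i)-E(l_m)$. Thus, for each $t\ge0$, (3) and dominated convergence give
$$\alpha(\mathcal F)=\alpha(\mathcal F_m)\le E\big(e^{t(u_m-E(l_m)-\epsilon)}\big)\ \xrightarrow[m\to\infty]{}\ E\big(e^{t(f^*-E(f^*)-\epsilon)}\big).$$
The last expression has value $1$ and derivative $-\epsilon$ at $t=0$. Therefore $\alpha(\mathcal F)\le\rho_1(f^*,\epsilon)<1$.

Conversely, suppose that $f_r\in\mathcal F$ and $f_r\to f$ almost everywhere. Then $D_n(f)=\lim_r D_n(f_r)\le\sup_{\mathcal F}D_n$ almost surely. Applying (1) to every such $f$ gives the first inequality in
$$\rho(\overline{\mathcal F},\epsilon)\le\liminf_n\alpha_n(\mathcal F)\le\alpha(\mathcal F)\le\rho_1(f^*,\epsilon)\le\rho(\overline{\mathcal F},\epsilon).\qquad\blacksquare$$

In the next two lemmas, $\mathcal X$ is a metric space with a dense sequence $x_1,x_2,\dots$.

**Lemma 2.** *Let $\mathcal F$ be pointwise bounded and equicontinuous at each point. The functions*
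$$w_m(x)=\frac1m+2\min_{j\le m}\ \sup_{f\in\mathcal F}|f(x)-f(x_j)|$$
*are Borel and decrease to $0$. If $f,f'\in\mathcal F$ differ by less than $1/m$ at each of $x_1,\dots,x_m$, then $|f-f'|\le w_m$ everywhere.*

**Proof.** A supremum of continuous functions is Borel. The convergence at $x$ follows from density and equicontinuity at $x$. The last assertion is the triangle inequality. ∎

The third lemma is not needed for Theorems 1 and 2. It uses Ascoli's theorem [11, Chap. 7]: a class of continuous real functions on a metric space has compact u.c.c. closure if and only if it is pointwise bounded and equicontinuous at each point.

**Lemma 3.** *Let $\mathcal H$ be a u.c.c. compact class of continuous real functions, with $\mu\{h=0\}=0$ for each $h\in\mathcal H$. Then the measurable sets $A$ satisfying $\{h<0\}\subset A\subset\{h\le0\}$ for some $h\in\mathcal H$ form a class with property* (B).

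**Proof.** Take the functions $w_m$ of Lemma 2 for $\mathcal H$. Given $h\in\mathcal H$ and $\delta>0$, choose $m$ with $\mu\{|h|\le w_m\}\le\delta$. The members of $\mathcal H$ that differ from $h$ by less than $1/m$ at $x_1,\dots,x_m$ form an open neighbourhood of $h$. Every set $A$ associated with one of them satisfies
$$\{h<-w_m\}\subset A\subset\{h\le w_m\},$$
which is a bracket of width at most $\delta$. Finitely many such neighbourhoods cover $\mathcal H$. ∎

Lastly, we record the constant for indicators. Minimizing over $t$ gives $\rho^*(p,\epsilon)=\max\{r(p,\epsilon),r(1-p,\epsilon)\}$, where
$$r(p,\epsilon)=\Big(\frac p{p+\epsilon}\Big)^{p+\epsilon}\Big(\frac{1-p}{1-p-\epsilon}\Big)^{1-p-\epsilon},\qquad 0\le p\le1-\epsilon,\tag{4}$$
and $r(p,\epsilon)=0$ for $p>1-\epsilon$. The second factor in (4) is read as $1$ at $p=1-\epsilon$.

Limits of indicators are indicators, and $\rho^*(0,\epsilon)=\rho^*(1,\epsilon)=0$. So any class $\mathcal A$ of sets whose measures take every value in $(0,1)$ satisfies
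$$\rho(\overline{\mathcal A},\epsilon)=\rho(\mathcal A,\epsilon)=\rho^*(\epsilon).\tag{5}$$

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $G_1,\dots,G_k$ be the marginals of $F$. Sort the points $a\in R^k$ into finitely many groups according to the integers $\lfloor mG_j(a_j)\rfloor$, $j\le k$.

As $a$ runs over one group, let $I_j$ be the intersection and $U_j$ the union of the half-lines $(-\infty,a_j]$. Their marginal measures are the infimum and supremum of $G_j(a_j)$ over the group, and so differ by at most $1/m$. The orthants $\{x\le a\}$ of the group lie between $\prod I_j$ and $\prod U_j$, a bracket of width at most $k/m$. Thus Lemma 1 applies, with $g=1$.

Every limit of orthants has its measure in $V$. Conversely, if $F(a^{(r)})\to p$, take a subsequence along which each coordinate of $a^{(r)}$ is monotone. The indicators of these orthants converge pointwise to the indicator of a set of measure $p$. This identifies the constant. ∎

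**Proof of Theorem 2.** The vectors $(f(x_1),\dots,f(x_m))$, $f\in\mathcal F$, form a bounded subset of $R^m$. By Lemma 2, finitely many brackets $[f-w_m,f+w_m]$ therefore cover $\mathcal F$. Their width $2E(w_m)$ tends to $0$ by dominated convergence, since $w_m\le1+2g+2g(x_1)$. Apply Lemma 1. ∎

**Proof of Theorem 3.** For $(f,a)\in\mathcal F\times[-\infty,\infty]^k$ put
$$h_{f,a}=\max_{j\le k}\,(\arctan f_j-\arctan a_j).$$
These functions form a u.c.c. compact class, being a continuous image of a compact space. We have $\{h_{f,a}\le0\}=A(f,a)$, and $\{h_{f,a}=0\}$ lies in the null set $\bigcup_j\{f_j=a_j\}$. Hence Lemma 3 gives (B).

For fixed $f$, the distribution function $a\mapsto\mu(A(f,a))$ has continuous marginals. It is therefore continuous and takes every value in $(0,1)$. Lemma 1 and (5) now give the limit.

By (4), this limit is positive exactly when $\epsilon<1$. For the event with strict inequality, only the lower bound for $\epsilon<1$ remains to be shown. Its lower limit is at least $\rho^*(\epsilon')\ge r(p,\epsilon')$ for every $\epsilon'>\epsilon$ and $0\le p<1-\epsilon$. Let $\epsilon'\downarrow\epsilon$ and take the supremum over $p$, using the continuity of (4). ∎

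The following remarks compare these statements with the printed ones. They are not used in any proof.

**Remark 1 (dropping the closures).** Let $f_r\in\mathcal F$ tend to $f$ almost everywhere, and let $0<\epsilon'<\epsilon$. By Fatou's lemma and (3),
$$P\{\pm D_n(f)\ge\epsilon\}\le\liminf_rP\{\pm D_n(f_r)\ge\epsilon'\}\le\rho(\mathcal F,\epsilon')^n.$$
With (1), this gives $\rho(\mathcal F,\epsilon)\le\rho(\overline{\mathcal F},\epsilon)\le\rho(\mathcal F,\epsilon')$. The closure can thus matter only at the countably many left discontinuities of the monotone function $\rho(\mathcal F,\cdot)$.

If the class in Theorem 2 is u.c.c. closed, every sequence in it has a subsequence converging u.c.c. to a member, by the diagonal argument. Each member of $\overline{\mathcal F}$ then equals a member of $\mathcal F$ almost everywhere.

In Theorem 1, the case of continuous $F$ is covered by (5). For $\epsilon\le\frac12$ it suffices to show that $\rho^*(\cdot,\epsilon)$ is continuous. Taylor's formula gives
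$$-\log r(p,\epsilon)=\int_0^\epsilon\frac{(\epsilon-s)\,ds}{(p+s)(1-p-s)},\qquad0<p\le1-\epsilon.$$
For $p\le\frac12$, the point $p+s$ is at least as close to $\frac12$ as $1-p+s$ is, so $r(p,\epsilon)\ge r(1-p,\epsilon)$. Hence $\rho^*(p,\epsilon)=r(\min\{p,1-p\},\epsilon)$, which is continuous when $\epsilon\le\frac12$.

**Remark 2 (the amendments are necessary).**

(a) In Theorem 1, let $\mu$ have mass $\frac12$ at $0$, mass $\frac14$ at $1$, and density $\frac14$ on $(0,1)$. Take $\epsilon=\frac34$. The range of $F$ is $\{0\}\cup[\frac12,\frac34)\cup\{1\}$, on which $\rho^*(\cdot,\frac34)$ vanishes. Yet with probability $4^{-n}$ all observations equal $1$, and the supremum is then $\frac34$.

(b) In Theorem 2, let $X_i=\pm1$ with equal probabilities, $\mathcal F=\{x\mapsto cx:0<c<1\}$ and $\epsilon=1$. Then $\rho(\mathcal F,1)=0$, while the probability in (2) is $2^{1-n}$.

(c) In Theorem 3, let $\mu$ be uniform on $[0,1]$. Let $f(x)=(x,h(x))$, where $h$ ranges over the 1-Lipschitz functions with $|h|\le1$. This class is compact, and no law $\mu f^{-1}$ has an atom in $R^2$. Take $h$ to be the distance to the sample, and $a=(1,0)$. Then $A(f,a)$ is the sample itself, so the supremum is always $1$.

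## 5. Some Applications

Let $\mathcal X=R^k$. We give three classes of sets $\mathcal A$ for which
$$P\Big\{\sup_{A\in\mathcal A}|D_n(1_A)|\ge\epsilon\Big\}^{1/n}\longrightarrow\rho^*(\epsilon).\tag{6}$$
Here $m$ is a fixed positive integer.

**Theorem 4.** *If every hyperplane is $\mu$-null, then* (6) *holds for the intersections of $m$ closed half-spaces.*

**Proof.** Apply Theorem 3 to the $m$-tuples of linear functions of norm one. ∎

Call $A$ a *lower set* if $y\in A$ whenever $x\in A$ and $y_j<x_j$ for all $j$. Call it *monotone* if it becomes a lower set after some coordinates change sign.

**Theorem 5.** *If every closed convex set has a $\mu$-null boundary, then* (6) *holds for the closed convex sets.*

**Theorem 6.** *If $\mu$ is absolutely continuous with respect to Lebesgue measure, then* (6) *holds for the intersections of $m$ monotone sets.*

**Proof of Theorems 5 and 6.** The boundary of a lower set meets each line parallel to $(1,\dots,1)$ at most once, and so is Lebesgue null. In particular, the sets in Theorem 6 are measurable once $\mu$ and $P$ are completed.

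Let $d$ be Euclidean distance truncated at $1$, with $d(x,\emptyset)=1$. As $A$ ranges over the closed convex sets, or over the lower sets, put $h_A=d(\cdot,A)-d(\cdot,A^c)$. Then $\{h_A<0\}\subset A\subset\{h_A\le0\}$. The $h_A$ are uniformly bounded and uniformly Lipschitz, so their u.c.c. closure $\mathcal H$ is compact and metrizable.

Let $h=\lim_r h_{A_r}\in\mathcal H$. The closed set $C=\{h\le0\}=\{x:d(x,A_r)\to0\}$ is convex in the first case and lower in the second. Suppose that $x$ is interior to $C$. In the first case, take a simplex in $C$ with $x$ in its interior. In the second, take a point of $C$ exceeding $x$ in every coordinate. Approximating the vertices, or that point, by points of $A_r$ shows that a fixed ball about $x$ lies in $A_r$ for all large $r$. Hence $h(x)<0$.

Thus $\{h=0\}$ lies in the null boundary of $C$, and Lemma 3 gives (B). By reflection, (B) extends to all monotone sets. It passes to $m$-fold intersections on intersecting the inner sets and the outer sets of the brackets, since the widths at most add.

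Both classes contain the half-spaces $\{x_1\le a\}$, whose measures take every value in $(0,1)$. Lemma 1 and (5) complete the proof. ∎

## 6. Acknowledgements

Apart from the amendments and slightly weaker hypotheses, Theorems 1–6 are Sethuraman's. Our comparisons refer to his 1963 report. We have not consulted his later correction note [15], and claim no priority for the amendments.

Property (B) is the condition of Blum [4] and DeHardt [7]. The constructions of brackets are variants of familiar ones from the theory of uniform laws of large numbers; compare Ranga Rao [12] and Billingsley and Topsøe [3]. Shrinking an envelope under the integral sign goes back to Wald [16]. The fact that a finite union has the rate of its largest term is standard, as is its use in upper bounds on compact sets [8]. The contribution here is the proof of Lemma 1, which combines these ideas with Bolzano's nested selection to obtain the exact constant at every $\epsilon$.
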